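# Sigmoid Smoothing for Mathematical Programs with Analytic Complementarity Constraints: Nonresonant Limits Are Asymptotically C-Stationary

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper analyzes the smoothing method for mathematical programs with complementarity constraints (MPCC) that uses the integral of the sigmoid function. He, Shen and Zhang proved that limits of its KKT solutions are C-stationary under MPCC-MFCQ. For real analytic constraints, we describe these limits without any constraint qualification. Call a feasible point resonant if the positive values of its complementarity functions satisfy a nontrivial linear relation with integer coefficients. Every limit is asymptotically C-stationary for the problem obtained by adding these relations as constraints. Hence a nonresonant limit is asymptotically C-stationary for the MPCC itself, and it is C-stationary under AC-regularity, which holds under MPCC-CPLD and for all affine constraints. Only finitely many relations matter in a bounded region. Conversely, every relation produces a nonstationary limit for some problem with affine constraints. If the $i$-th pair is smoothed with parameter $\alpha^{r_i}$, then for analytic constraints, exact KKT solutions and almost every exponent vector $r$, nonresonance is not needed. The main proof uses a derivation on the field of logarithmic-exponential series.

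**Key words:** *mathematical programs with complementarity constraints, smoothing method, C-stationary point, sequential optimality condition, resonance, transseries*

**Mathematics Subject Classification:** *90C30, 90C33, 03C64*

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\begin{aligned} &\min f(x)\\ &\text{s.t. } g(x)\le 0,\ h(x)=0,\\ &\qquad G(x)\ge 0,\ H(x)\ge 0,\ G(x)^TH(x)=0, \end{aligned}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$ are continuously differentiable. We call the constraints analytic, or affine, if $g,h,G,H$ are real analytic, or affine.

Such models arise in bilevel optimization and in design problems with equilibria (see [18]). Their feasible points violate the Mangasarian-Fromovitz constraint qualification (MFCQ), so they require special algorithms. These include relaxation methods (see [15, 16]), active set methods (see [19]), augmented Lagrangian methods (see [20, 21]) and smoothing methods (see [7, 12, 13, 14, 17, 22, 23]).

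A smoothing method replaces the complementarity conditions by smooth constraints with a parameter that is driven to zero. Facchinei, Jiang and Qi [12] and Fukushima and Pang [13] use square-root functions. In [13], B-stationary limits are obtained under MPCC-LICQ, a second-order condition and asymptotic weak nondegeneracy. Chen and Wan [7] obtain C-stationary limits under an MFCQ-type condition. Wang and Biegler [22] report C-stationary limits for a bounding algorithm that is also built on a square-root function.

The closest work is that of He, Shen and Zhang [14]. They use the sigmoid integral

$$t+\alpha\ln(1+e^{-t/\alpha})$$

of Chen and Mangasarian [6]. Their Theorem 3.1 states that accumulation points of KKT solutions to the smooth problems are C-stationary under MPCC-MFCQ, and they ask whether a weaker condition such as the Abadie condition MPCC-ACQ suffices. The present paper improves this first-order theorem. It does not treat their second-order statement.

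For other kinds of methods, MPCC-MFCQ has already been weakened. Andreani, Haeser, Secchin and Silva [1] introduced asymptotic C-stationarity (AC-stationarity) and showed that several algorithms attain it. They also identified AC-regularity as the weakest constraint qualification under which it implies C-stationarity. Related results are due to Ramos [20] and, for a smoothed augmented Lagrangian method, to Wang, Themelis and Patrinos [21].

These results do not carry over to the method of [14]. If $G_i(\bar x)>0$ at the limit $\bar x$, the smoothed equation gives $\nabla G_i$ a weight of roughly $e^{-G_i(\bar x)/\alpha}$. Without MPCC-MFCQ the multipliers can grow exponentially, so this inactive gradient may survive in the limit.

We show that for analytic constraints the obstruction is arithmetic. Call the positive numbers among $G_i(\bar x),H_i(\bar x)$ the *slacks* of $\bar x$.

1. With no constraint qualification, $\bar x$ is AC-stationary once the integer relations among its slacks are added to (1.1) as constraints. If there is no relation, then $\bar x$ is AC-stationary for (1.1), and C-stationary under AC-regularity. The method is unchanged, and [14, Theorem 3.1] is a special case (Theorem 3.2).
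2. In a bounded region, it suffices to exclude finitely many relations (Theorem 3.4).
3. If the $i$-th pair is smoothed with parameter $\alpha^{r_i}$, then for almost every $r$ all limits of exact KKT solutions are AC-stationary (Theorem 3.5).
4. Every integer relation is an actual obstruction for some problem with affine constraints (Theorem 4.2). In particular, MPCC-ACQ alone does not suffice.

To our knowledge these results are new. The idea that exponentially small quantities tied by equations must have rationally related exponents goes back to logarithmic limit sets [4]. Our main tool is the series field of van den Dries, Macintyre and Marker [9, 10], and weighting the terms of a formal series by a character of its monomials is a standard algebraic device. The third result is in the spirit of the generic perturbation theorem of Bolte, Hochart and Pauwels [5].

Section 2 introduces the method and the tools. Section 3 proves the convergence theorems. Section 4 discusses the existence of approximate KKT solutions and the sharpness of the resonance condition. Section 5 gives examples, and Section 6 concludes.

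## 2 Preliminaries and the Smoothing Method

Let $\mathcal F$ be the feasible set of (1.1). For $\bar x\in\mathcal F$, put

$$\begin{aligned} I_{+0}(\bar x)&=\{i\mid G_i(\bar x)>0\}, & I_{0+}(\bar x)&=\{i\mid H_i(\bar x)>0\},\\ I_{00}(\bar x)&=\{i\mid G_i(\bar x)=H_i(\bar x)=0\}, & I_g(\bar x)&=\{i\mid g_i(\bar x)=0\}, \end{aligned}$$

and $J(\bar x)=I_{+0}(\bar x)\cup I_{0+}(\bar x)$. Define

$$\sigma_i(x)=|G_i(x)-H_i(x)|.$$

The slacks of $\bar x$ are the numbers $\sigma_i(\bar x)$, $i\in J(\bar x)$. For these indices $\sigma_i$ is smooth near $\bar x$. The Lagrange function of (1.1) is

$$L(x,\lambda,\mu,u,v)=f(x)+\lambda^Tg(x)+\mu^Th(x)-u^TG(x)-v^TH(x).$$

Let $\Lambda_W(\bar x)$ be the set of $(\lambda,\mu,u,v)$ such that $\lambda\ge0$, $\lambda_i=0$ for $i\notin I_g(\bar x)$, $u_i=0$ for $i\in I_{+0}(\bar x)$, and $v_i=0$ for $i\in I_{0+}(\bar x)$. Let $\Lambda_C(\bar x)$ be the subset on which $u_iv_i\ge0$ for all $i\in I_{00}(\bar x)$, and set

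$$K(x)=\{\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)u-\nabla H(x)v\mid(\lambda,\mu,u,v)\in\Lambda_C(\bar x)\}.\tag{2.1}$$

For the next two definitions, see [1, 15, 21].

**Definition 2.1.** A point $\bar x\in\mathcal F$ is

1. *W-stationary* (*C-stationary*) if $\nabla_xL(\bar x,\cdot)$ vanishes at some element of $\Lambda_W(\bar x)$ (of $\Lambda_C(\bar x)$);
2. *AC-stationary* if $\nabla_xL(x_k,\lambda^k,\mu^k,u^k,v^k)\to0$ for some $x_k\to\bar x$ and $(\lambda^k,\mu^k,u^k,v^k)\in\Lambda_C(\bar x)$;
3. *AC-regular* if $x_k\to\bar x$, $z_k\in K(x_k)$ and $z_k\to z$ imply $z\in K(\bar x)$.

**Definition 2.2.** Consider the gradients of those functions $g_i,h_i,G_i,H_i$ that vanish at $\bar x\in\mathcal F$. A subfamily is *positive-linearly dependent* if some nontrivial combination of it, with nonnegative coefficients for the $\nabla g_i$, is zero. *MPCC-MFCQ* holds if no subfamily is positive-linearly dependent at $\bar x$. *MPCC-CPLD* holds if every subfamily that is positive-linearly dependent at $\bar x$ is linearly dependent at all nearby points.

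MPCC-CPLD holds under MPCC-MFCQ, and also whenever the constraints are affine. The following lemma is standard.

**Lemma 2.3.** *An AC-stationary point that is AC-regular is C-stationary. Moreover, MPCC-CPLD implies AC-regularity.*

*Proof.* At an AC-stationary point, $-\nabla f(\bar x)$ is a limit of vectors $z_k\in K(x_k)$. This gives the first claim.

Now assume MPCC-CPLD, and let $x_k\to\bar x$ and $K(x_k)\ni z_k\to z$. By Carathéodory's lemma, $z_k$ can be represented by a linearly independent subfamily of gradients, where each retained coefficient keeps its sign. The new multipliers still lie in $\Lambda_C(\bar x)$. Along a subsequence the subfamily is fixed. If the multipliers were unbounded, normalization would show that this subfamily is positive-linearly dependent at $\bar x$, contrary to MPCC-CPLD. Hence they have an accumulation point, and $z\in K(\bar x)$. □

**Definition 2.4.** Let $\bar x\in\mathcal F$ and $I\subseteq J(\bar x)$. The *resonance space* $R_I(\bar x)\subseteq\mathbb R^l$ is the real span of

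$$\Big\{\nu\in\mathbb Z^l\ \Big|\ \nu_i=0\text{ for }i\notin I,\ \ \sum_{i\in I}\nu_i\sigma_i(\bar x)=0\Big\}.$$

The point $\bar x$ is *nonresonant* if $R_{J(\bar x)}(\bar x)=\{0\}$, that is, if its slacks are linearly independent over $\mathbb Q$. The *$I$-augmented problem* is (1.1) with the additional equality constraints

$$\sum_{i\in I}\nu_i\sigma_i(x)=0\quad\text{for all }\nu\text{ in a basis of }R_I(\bar x).\tag{2.2}$$

We now recall the method of [14]. For $\alpha>0$, let

$$\begin{aligned}\Phi_i(x,\alpha)&=H_i(x)-\alpha\ln\big(1+e^{-(G_i(x)-H_i(x))/\alpha}\big)\\&=\min\{G_i(x),H_i(x)\}-\alpha\ln\big(1+e^{-\sigma_i(x)/\alpha}\big).\end{aligned}\tag{2.3}$$

The smooth approximation problem is

$$\min f(x)\quad\text{s.t. } g(x)\le0,\ h(x)=0,\ \Phi(x,\alpha)=0.\tag{2.4}$$

The function $\Phi_i$ is symmetric in $G_i$ and $H_i$, and differs from $\min\{G_i,H_i\}$ by at most $\alpha\ln2$. If $G_i(x)\ge H_i(x)$, then

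$$\nabla_x\Phi_i(x,\alpha)=\nabla H_i(x)+\frac{\nabla G_i(x)-\nabla H_i(x)}{1+e^{\sigma_i(x)/\alpha}}.\tag{2.5}$$

Otherwise the roles of $G_i$ and $H_i$ are exchanged. In both cases $\nabla_x\Phi_i$ is a convex combination of $\nabla G_i$ and $\nabla H_i$.

Write $c=(g,h,\Phi)$ for the constraint functions of (2.4) and $y=(\lambda,\mu,\gamma)$ for their multipliers. Put

$$z(x,\alpha,y)=\sum_jy_j\nabla_xc_j(x,\alpha),\qquad w_i(x,\alpha,y)=\frac{\gamma_i}{1+e^{\sigma_i(x)/\alpha}}.\tag{2.6}$$

Thus $w_i$ is the multiplier that the method assigns to the larger of $G_i$ and $H_i$.

**Definition 2.5.** Let $\varepsilon\ge0$. A point $x$ is an *$\varepsilon$-KKT solution* of (2.4) with multiplier $y$ if

$$\begin{gathered}\|\nabla f(x)+z(x,\alpha,y)\|\le\varepsilon,\qquad g_i(x)\le\varepsilon,\quad|h_i(x)|\le\varepsilon,\quad|\Phi_i(x,\alpha)|\le\varepsilon,\\ \lambda\ge0,\qquad\lambda_i=0\ \text{ whenever }g_i(x)<-\varepsilon,\end{gathered}\tag{2.7}$$

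and, for each $j$,

$$|y_jc_j(x,\alpha)|\le\varepsilon\alpha\qquad\text{or}\qquad|y_j|\le e^{\varepsilon/\alpha}.\tag{2.8}$$

The $0$-KKT solutions are exactly the KKT solutions. Condition (2.8) is an approximate complementarity condition of the type used in [2], imposed only on exponentially large multipliers.

Next we state the results from real geometry that we use. A set is *definable* if it is described by a first-order formula built from real constants, $+$, $\cdot$, $<$, $\exp$, and restrictions of analytic functions to compact boxes inside their domains. A map is definable if its graph is.

**Lemma 2.6** (see [8, 11]).

1. *A definable set is a finite union of connected real analytic submanifolds. In particular, it is either Lebesgue null or has an interior point.*
2. *A definable set-valued map with nonempty values has a definable selection.*
3. *A point in the closure of a definable set is the limit of a continuous definable curve in that set.*
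4. *For a definable family of real functions on an interval, there is an integer $N_0$ with the following property. For each member, removing fewer than $N_0$ points leaves intervals on each of which it is $C^1$ and either constant or strictly monotone.*

Let $\mathfrak M$ be a linearly ordered multiplicative abelian group, whose elements are called monomials. The Hahn field $\mathbb H$ consists of the formal sums $a=\sum_{\mathfrak m}a_{\mathfrak m}\mathfrak m$ with real coefficients whose support contains no infinite increasing sequence. It is ordered by the sign of the coefficient of the largest, or *leading*, monomial.

A series is *bounded*, *infinitesimal* or *purely infinite* if all its monomials are $\le1$, $<1$ or $>1$, respectively. Thus $a$ is infinitesimal exactly when $|a|$ is smaller than every positive real number. We write $[a]$ for the coefficient of the monomial $1$. A real power series can be evaluated at infinitesimals, and each monomial then receives finitely many contributions.

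**Lemma 2.7** (logarithmic-exponential series; see [9, 10] and [3, Appendix A]). *There are a nontrivial group $\mathfrak M$, a subfield $\mathbb T\subseteq\mathbb H$ containing $\mathbb R$ and $\mathfrak M$, and extensions of $\exp$ and of the restricted analytic functions to $\mathbb T$, with the following properties.*

1. *(Transfer.) A first-order statement in the above language holds in $\mathbb T$ if and only if it holds in $\mathbb R$.*
2. *If $F$ is analytic near $b\in\mathbb R^q$ and $\eta\in\mathbb T^q$ is infinitesimal, then $F(b+\eta)$ is the Taylor series of $F$ at $b$ evaluated at $\eta$.*
3. *The purely infinite part $A$ of any element of $\mathbb T$ lies in $\mathbb T$, and $e^A\in\mathfrak M$.*

Fix a monomial $t<1$. It will play the role of $\alpha$. By transfer, $t\ln t$ and $e^{-\delta/t}/t$ are infinitesimal for every real $\delta>0$.

**Lemma 2.8.** *Let $\chi:\mathbb R\to\mathbb R$ be $\mathbb Q$-linear. There is an $\mathbb R$-linear map $D:\mathbb H\to\mathbb H$ satisfying $D(ab)=aDb+bDa$ and $Dt=0$, for which the following hold.*

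1. *If $F$ is analytic near $b\in\mathbb R^q$, $a\in\mathbb T^q$ and $a-b$ is infinitesimal, then $D(F(a))=\nabla F(a)^TDa$.*
2. *For every $a$ there is a real $C$ with $|Da|\le C|a|$.*
3. *For every bounded $a$ there is a real $\delta>0$ with $|Da|\le e^{-\delta/t}$.*
4. *If $a\in\mathbb T$ is bounded, then $D(e^{-a/t})=e^{-a/t}\big(\chi([a])-Da/t\big)$.*

*Proof.* For $\mathfrak m\in\mathfrak M$, let $\rho(\mathfrak m)=[-t\ln\mathfrak m]$. Then $\rho(\mathfrak m\mathfrak n)=\rho(\mathfrak m)+\rho(\mathfrak n)$. Define

$$D\Big(\sum a_{\mathfrak m}\mathfrak m\Big)=\sum\chi(\rho(\mathfrak m))\,a_{\mathfrak m}\mathfrak m.$$

Additivity of $\chi\circ\rho$ gives the product rule. If $t\ln\mathfrak m$ is infinitesimal, then $\rho(\mathfrak m)=0$. In particular $Dt=0$, and $D$ vanishes on $\mathbb R$.

(1) Since $D$ acts on each coefficient separately, it can be applied term by term to the Taylor series in Lemma 2.7(2). The product rule then gives the formula.

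(2) This holds because the support of $Da$ is contained in that of $a$.

(3) Suppose that $Da\ne0$, and let $\mathfrak m$ be its leading monomial. Then $\mathfrak m\le1$ and $\rho(\mathfrak m)\ne0$. Hence $-t\ln\mathfrak m$ is nonnegative and not infinitesimal, so $\mathfrak m\le e^{-2\delta/t}$ for some real $\delta>0$. As $|Da|$ is at most a real multiple of $\mathfrak m$, the claim follows.

(4) Write $-a/t=A+b+\eta$ with $A$ purely infinite, $b$ real and $\eta$ infinitesimal. Each monomial $\mathfrak m$ of $A$ satisfies $1<\mathfrak m\le1/t$, so $t\ln\mathfrak m$ is infinitesimal. Therefore $DA=0$ and $D\eta=-Da/t$. By Lemma 2.7(3), $e^A$ is a monomial, and $\rho(e^A)=[-tA]=[a]$. Thus $D(e^A)=\chi([a])e^A$. Part (1) gives $D(e^\eta)=e^\eta D\eta$. It remains to apply the product rule to $e^{-a/t}=e^Ae^be^\eta$. □

## 3 Convergence Analysis

In this section we first derive a family of asymptotic linear identities for the numbers $w_i$. We then use them to describe the limits of the method.

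**Lemma 3.1.** *Let the constraints be analytic near $\bar x\in\mathcal F$. Let $x_k\to\bar x$, $0<\alpha_k\to0$ and $0\le\varepsilon_k\to0$. Suppose that $(x_k,\alpha_k,\varepsilon_k,y^k)$ satisfies (2.8) and that $z(x_k,\alpha_k,y^k)$ is bounded. Put $w^k_i=w_i(x_k,\alpha_k,y^k)$. Then, for every $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb R$,*

$$\sum_{i\in J(\bar x)}\chi(\sigma_i(\bar x))\,w^k_i\to0.\tag{3.1}$$

*Proof.* Put $\chi_i=\chi(\sigma_i(\bar x))$ for $i=1,\dots,l$, so that $\chi_i=0$ for $i\in I_{00}(\bar x)$. Let $\mathcal B$ be a closed ball centered at $\bar x$ on a neighborhood of which the constraints are analytic.

Suppose that (3.1) fails. Then, for some real $\kappa>0$, infinitely many of the given tuples lie in the definable set

$$S=\Big\{(x,\alpha,\varepsilon,y)\ \Big|\ x\in\mathcal B,\ \alpha>0,\ \varepsilon\ge0,\ (2.8)\text{ holds},\ \|z\|\le1/\kappa,\ \Big|\sum_i\chi_iw_i\Big|\ge\kappa\Big\}.$$

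By Lemma 2.6(3), the projection of $S$ to the variables $(x,\alpha,\varepsilon)$ contains a definable curve tending to $(\bar x,0,0)$. Its $\alpha$-component is positive and tends to zero, so it is eventually strictly monotone and can serve as the parameter. Using Lemma 2.6(2), we obtain definable functions such that

$$(x(\alpha),\alpha,\varepsilon(\alpha),y(\alpha))\in S\ \text{ for all small }\alpha>0,\qquad x(\alpha)\to\bar x,\quad\varepsilon(\alpha)\to0.$$

Evaluate these functions at $\alpha=t$ in $\mathbb T$, and call the values $x,\varepsilon,y$. By transfer, $x-\bar x$ and $\varepsilon$ are infinitesimal, and $(x,t,\varepsilon,y)$ satisfies the conditions that define $S$. For the rest of the proof, all functions are evaluated at this tuple.

Let $D$ be given by Lemma 2.8. By part (1) of that lemma, $DF=\nabla F^TDx$ for every component $F$ of $g,h,G,H$.

To compute $D\Phi_i$, assume by symmetry that $G_i\ge H_i$, and let $E=e^{-(G_i-H_i)/t}$. Then $0<E\le1$, so Lemma 2.8(1) applies to $\ln(1+E)$ at the real point $[E]\in[0,1]$. Also $[G_i-H_i]=\sigma_i(\bar x)$. Hence (2.3), Lemma 2.8(4) and (2.5) give

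$$\begin{aligned}D\Phi_i&=DH_i-\frac{t\,DE}{1+E}=DH_i+\frac{E}{1+E}\big(DG_i-DH_i-t\chi_i\big)\\&=\nabla_x\Phi_i^TDx-\frac{t\chi_i}{1+e^{\sigma_i/t}}.\end{aligned}$$

Multiplying the formulas for the $Dc_j$ by the multipliers and summing, we obtain

$$\sum_i\chi_iw_i=\frac{z^TDx}{t}-\sum_j\frac{y_jDc_j}{t}.\tag{3.2}$$

The first term on the right is infinitesimal, because $z$ is bounded and Lemma 2.8(3) applies to the components of $x$. For each remaining term, one of the two alternatives in (2.8) holds.

- If $|y_jc_j|\le\varepsilon t$, then Lemma 2.8(2) gives $|y_jDc_j|/t\le C\varepsilon$.
- If $|y_j|\le e^{\varepsilon/t}$, then, since $c_j$ is bounded, Lemma 2.8(3) gives $|y_jDc_j|/t\le e^{(\varepsilon-\delta)/t}/t\le e^{-\delta/(2t)}/t$.

Both bounds are infinitesimal. So the left side of (3.2) is infinitesimal, which contradicts $|\sum_i\chi_iw_i|\ge\kappa$. □

We state the main theorem for convergent sequences. It applies to any accumulation point after passing to a subsequence.

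**Theorem 3.2.** *Let $0<\alpha_k\to0$ and $0\le\varepsilon_k\to0$. Let $x_k$ be an $\varepsilon_k$-KKT solution of (2.4) with $\alpha=\alpha_k$ and multiplier $(\lambda^k,\mu^k,\gamma^k)$, and suppose that $x_k\to\bar x$. Then $\bar x\in\mathcal F$. Put*

$$I=\{i\in J(\bar x)\mid\{\gamma_i^k\}\text{ is unbounded}\}.$$

*If $I\ne\emptyset$, assume that the constraints are analytic near $\bar x$. Then the following hold.*

1. *The point $\bar x$ is AC-stationary for the $I$-augmented problem.*
2. *If $R_I(\bar x)=\{0\}$, in particular if $\bar x$ is nonresonant, then $\bar x$ is AC-stationary for (1.1). If in addition $\bar x$ is AC-regular, for instance if MPCC-CPLD holds, then $\bar x$ is C-stationary for (1.1).*
3. *If the constraints are affine, then $\bar x$ is C-stationary for the $I$-augmented problem.*

*Proof.* Feasibility of $\bar x$ follows from (2.7) and $|\Phi_i-\min\{G_i,H_i\}|\le\alpha_k\ln2$. Define $u^k$ and $v^k$ as follows.

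- For $i\in I_{+0}(\bar x)$, let $(u_i^k,v_i^k)=(0,-\gamma_i^k)$.
- For $i\in I_{0+}(\bar x)$, let $(u_i^k,v_i^k)=(-\gamma_i^k,0)$.
- For $i\in I_{00}(\bar x)$, write $\nabla_x\Phi_i(x_k,\alpha_k)=\xi\nabla G_i(x_k)+(1-\xi)\nabla H_i(x_k)$ with $\xi\in(0,1)$, and let $(u_i^k,v_i^k)=-\gamma_i^k(\xi,1-\xi)$.

For large $k$ we have $(\lambda^k,\mu^k,u^k,v^k)\in\Lambda_C(\bar x)$. By (2.5) and (2.7),

$$\nabla_xL(x_k,\lambda^k,\mu^k,u^k,v^k)+\sum_{i\in J(\bar x)}w_i^k\nabla\sigma_i(x_k)\to0.\tag{3.3}$$

For $i\in J(\bar x)\setminus I$, the sequence $\gamma_i^k$ is bounded and $\sigma_i(x_k)/\alpha_k\to\infty$. Thus $w_i^k\to0$, and these terms can be removed from (3.3). If $I=\emptyset$, this proves (1).

Suppose that $I\ne\emptyset$. Let $\pi\in\mathbb R^l$ be supported in $I$ and orthogonal to $R_I(\bar x)$. Every rational relation among the numbers $\sigma_i(\bar x)$, $i\in I$, also holds among the $\pi_i$. Hence $\sigma_i(\bar x)\mapsto\pi_i$ defines a $\mathbb Q$-linear map on their rational span. Extend it to a $\mathbb Q$-linear map $\chi$ on $\mathbb R$. By (2.7), $z(x_k,\alpha_k,y^k)$ is bounded, so Lemma 3.1 gives

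$$\sum_{i\in I}\pi_iw_i^k\to0.$$

Since $\pi$ was arbitrary, there are $\hat w^k\in R_I(\bar x)$ with $w_i^k-\hat w_i^k\to0$ for $i\in I$. We may therefore replace the sum in (3.3) by $\sum_{i\in I}\hat w_i^k\nabla\sigma_i(x_k)$. This is a linear combination of the gradients of the constraints (2.2) at $x_k$, which proves (1).

If $R_I(\bar x)=\{0\}$, the augmented problem is (1.1), and (2) follows from Lemma 2.3. If the constraints are affine, then so are the constraints (2.2) near $\bar x$. Lemma 2.3, applied to the augmented problem, then gives (3). □

**Remark 3.3.** Under MPCC-MFCQ the multipliers $y^k$ are bounded, since otherwise dividing (3.3) by $\|y^k\|$ would give a positive-linear dependence at $\bar x$. Then $I=\emptyset$, analyticity is not required, and $\bar x$ is AC-regular. Thus Theorem 3.2(2) contains [14, Theorem 3.1].

Nonresonance excludes countably many hyperplanes of slack vectors. For given constraints, finitely many are enough.

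**Theorem 3.4.** *Let the constraints be analytic on a neighborhood of a closed ball $\mathcal B$. There is an integer $N$, depending only on the constraints and on $\mathcal B$, with the following property. For any objective $f$, let $\bar x\in\operatorname{int}\mathcal B$ be a limit as in Theorem 3.2. Then $\bar x$ is AC-stationary for (1.1), unless*

$$\sum_{i\in J(\bar x)}\nu_i\sigma_i(\bar x)=0$$

*for some integers $\nu_i$, not all zero, with $|\nu_i|\le N$.*

*Proof.* Fix a nonempty set $J\subseteq\{1,\dots,l\}$. For $\kappa>0$, let $S_\kappa$ be the set of $(x,\alpha,\varepsilon)$ with $x\in\mathcal B$, $\alpha>0$ and $\varepsilon\ge0$ for which some $y$ satisfies (2.8), $\|z\|\le1/\kappa$ and $\max_{i\in J}|w_i|\ge\kappa$. The set

$$X_J=\{\bar x\in\mathcal F\cap\operatorname{int}\mathcal B\mid J(\bar x)=J,\ (\bar x,0,0)\in\operatorname{cl}S_\kappa\text{ for some }\kappa>0\}$$

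is definable and does not depend on $f$. By (3.3), a limit that is not AC-stationary lies in one of the sets $X_J$.

Every point of $X_J$ is resonant. Indeed, at a nonresonant point the values $\chi(\sigma_i(\bar x))$, $i\in J$, can be prescribed arbitrarily, so Lemma 3.1 forces $w_i^k\to0$ for each $i\in J$.

Consequently the definable set $\{(\sigma_i(\bar x))_{i\in J}\mid\bar x\in X_J\}$ is covered by countably many hyperplanes $\nu^\perp$ with $0\ne\nu\in\mathbb Z^J$. By Lemma 2.6(1), it is a finite union of connected analytic manifolds. For each of these manifolds, Baire's theorem gives one hyperplane that contains a nonempty relatively open subset of it. By the identity theorem, that hyperplane contains the whole manifold. Hence finitely many vectors $\nu$ suffice for each $J$, and we take $N$ to be the largest absolute value of their entries. □

The arithmetic condition can be removed by changing the exponents of the smoothing parameter, and the change may be arbitrarily small. For $r\in(0,\infty)^l$, consider

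$$\min f(x)\quad\text{s.t. } g(x)\le0,\ h(x)=0,\ \Phi_i(x,\alpha^{r_i})=0,\ i=1,\dots,l.\tag{3.4}$$

**Theorem 3.5.** *Let the constraints be analytic on $\mathbb R^n$. There is a Lebesgue null set $\mathcal N\subset(0,\infty)^l$, depending only on the constraints, such that the following holds for all $r\notin\mathcal N$ and all $f$. If $x_k$ is a KKT solution of (3.4) with $\alpha=\alpha_k\to0$, then every accumulation point of $\{x_k\}$ is AC-stationary for (1.1). If such a point is AC-regular, it is C-stationary.*

*Proof.* Define $z$ and $w_i$ by (2.6), with $\alpha^{r_i}$ in place of $\alpha$ for the $i$-th pair. Fix an integer $q\ge1$, an index $j\le l$ and a set $A\subseteq\{1,\dots,m\}$. Let $S$ be the definable set of $(r,\alpha,x)$ with $0<\alpha<1$ and $\|x\|\le q$ such that

$$g_i(x)=0\ (i\in A),\qquad h(x)=0,\qquad\Phi_i(x,\alpha^{r_i})=0\ (i=1,\dots,l),\tag{3.5}$$

and such that some $y$, with $\lambda_i=0$ for $i\notin A$, satisfies

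$$\|z\|\le q,\qquad|w_j|\,\sigma_j(x)\ge1/q.\tag{3.6}$$

Let $P$ be the projection of $S$ to the variables $(r,\alpha)$. Let $Y$ be the set of $r$ such that $(r,\alpha)\in P$ for arbitrarily small $\alpha$. We claim that $Y$ is null.

Suppose that it is not. By Lemma 2.6(1), for each $r\in Y$ we have $\{r\}\times(0,1/d)\subseteq P$ for some positive integer $d$. For some fixed $d$, the definable set of such $r$ is not null, so it contains an open box $O$. Choose a definable map $x(r,\alpha)$ on $O\times(0,1/d)$ with $(r,\alpha,x(r,\alpha))\in S$.

Fix all components of $r\in O$ except $r_j$, which ranges over an interval $U$, and write $x'=\partial x/\partial r_j$. By Lemma 2.6(4) and $\|x\|\le q$, the integral $\int_U\|x'\|\,dr_j$ is bounded independently of $\alpha$.

At a point where $x'$ exists, differentiate (3.5) with respect to $r_j$ and multiply by a vector $y$ satisfying (3.6). With $\beta=\alpha^{r_j}$, this gives

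$$z^Tx'=-\gamma_j\,\beta\ln\alpha\,\frac{\partial\Phi_j}{\partial\beta}(x,\beta)=\gamma_j\ln\alpha\,\Big(\beta\ln\big(1+e^{-\sigma_j/\beta}\big)+\frac{\sigma_j}{1+e^{\sigma_j/\beta}}\Big).$$

Both terms in the last bracket are nonnegative. Hence

$$q\|x'\|\ge|w_j|\,\sigma_j\ln(1/\alpha)\ge\frac{\ln(1/\alpha)}{q}.$$

As $\alpha\to0$, this contradicts the bound on the integral. The claim follows.

Let $\mathcal N$ be the union of the countably many sets $Y$ obtained from all $q$, $j$ and $A$. Take $r\notin\mathcal N$ and KKT solutions $x_k\to\bar x$. Then $\bar x\in\mathcal F$, and the vectors $z=-\nabla f(x_k)$ are bounded. If $w_j^k\not\to0$ for some $j\in J(\bar x)$, then for suitable $q$ and $A$ infinitely many $(r,\alpha_k,x_k)$ would lie in $S$, giving $r\in\mathcal N$. So $w_j^k\to0$ for all $j\in J(\bar x)$. Relation (3.3) holds for (3.4) by the same computation, and it shows that $\bar x$ is AC-stationary. The last assertion follows from Lemma 2.3. □

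## 4 Discussion of KKT Solutions and of the Resonance Condition

Without MPCC-MFCQ, problems (2.4) and (3.4) may be infeasible, and their minimizers may have no multipliers. We first show that the approximate solutions admitted by Theorem 3.2 nevertheless exist. The proof is the usual penalty argument (see [2]).

**Theorem 4.1.**

1. *Let $\hat x$ be a local minimizer of (1.1), and let $0<\alpha_k\to0$. Then there are $\varepsilon_k\to0$ and $x_k\to\hat x$ such that, for large $k$, $x_k$ is an $\varepsilon_k$-KKT solution of (2.4) with $\alpha=\alpha_k$.*
2. *Let $\hat x$ be a local minimizer of (2.4) for a fixed $\alpha>0$. Then, for every $\varepsilon>0$, there is an $\varepsilon$-KKT solution within distance $\varepsilon$ of $\hat x$.*

*Proof.* Let $V(x,\alpha)=\|\max\{g(x),0\}\|^2+\|h(x)\|^2+\|\Phi(x,\alpha)\|^2$. In case (1), put $\theta_k=1/\alpha_k$. In case (2), put $\alpha_k=\alpha$ and $\theta_k=k$. In both cases $\theta_kV(\hat x,\alpha_k)\to0$.

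Take a closed ball centered at $\hat x$ in which $\hat x$ is optimal, and let $x_k$ minimize

$$f(x)+\|x-\hat x\|^2+\tfrac12\theta_kV(x,\alpha_k)$$

over this ball. The minimal value is at most $f(\hat x)+o(1)$. Hence every accumulation point $x^*$ of $\{x_k\}$ is feasible for the problem in question and satisfies $f(x^*)+\|x^*-\hat x\|^2\le f(\hat x)$. It follows that $x_k\to\hat x$ and $\theta_kV(x_k,\alpha_k)\to0$.

For large $k$, the point $x_k$ is interior to the ball. Its optimality condition gives (2.7), with errors tending to zero, for

$$y^k=\theta_k\big(\max\{g(x_k),0\},\,h(x_k),\,\Phi(x_k,\alpha_k)\big).$$

In case (1), we eventually have $|y_j^k|\le1/\alpha_k\le e^{\varepsilon_k/\alpha_k}$, provided that we take $\varepsilon_k\ge\sqrt{\alpha_k}$. In case (2), $\sum_j|y_j^kc_j(x_k,\alpha)|=\theta_kV(x_k,\alpha)\to0$. So (2.8) holds in both cases. □

By part (2), the results of Theorems 3.2 and 3.4 for analytic constraints also cover limits of local minimizers of (2.4), with $I=J(\bar x)$, even if these minimizers have no multipliers.

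We next show that the resonance space cannot be replaced by a smaller subspace, even for affine constraints.

**Theorem 4.2.** *Let $s\in(0,\infty)^q$, and let $\bar w$ lie in the real span of the vectors $\nu\in\mathbb Z^q$ with $\nu^Ts=0$. There are a problem (1.1) with affine constraints and a convex quadratic objective, and a point $\bar x\in\mathcal F$ with $J(\bar x)=\{1,\dots,q\}$ and $\sigma_i(\bar x)=s_i$, such that the following hold.*

1. *For all small $\alpha>0$, problem (2.4) has a local minimizer $x^\alpha$ that is a KKT solution with a unique multiplier $y^\alpha$, and $x^\alpha\to\bar x$ as $\alpha\to0$.*
2. *We have $w_i(x^\alpha,\alpha,y^\alpha)\to\bar w_i$ for $i\le q$. If $\bar w\ne0$, then $\bar x$ is not W-stationary.*

*Proof.* Start with $q$ complementary pairs of variables $(a_i,b_i)$. Put $\tau_i=a_i-b_i$ and $E_i=e^{-\tau_i/\alpha}$. The smoothed equation for the $i$-th pair is $b_i=\alpha\ln(1+E_i)$.

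Say that a linear form $P$ in the variables *represents* the monomial $E^\beta$, where $0\ne\beta\in\mathbb Z_+^q$, if the smoothed constraints introduced so far imply

$$P=\alpha E^\beta\psi(E)\quad\text{for small }E.$$

Here $\psi$ must be analytic near $0$ and independent of $\alpha$, with $\psi(0)=1$. Thus $b_i$ represents $E_i$.

Suppose that $P$ and $P'$ represent $E^\beta$ and $E^{\beta'}$. Add two new complementary pairs $(A,B)$ and $(A',B')$, together with the affine equations

$$A-B=P+P',\qquad A'-B'=P-P'.$$

The smoothed equation for $(A,B)$ is equivalent to $A+B=2\alpha\ln\big(2\cosh\frac{A-B}{2\alpha}\big)$, and likewise for $(A',B')$. Therefore

$$A+B-A'-B'=\alpha\Psi(P/\alpha,P'/\alpha),\qquad\Psi(\zeta,\zeta')=2\ln\frac{\cosh((\zeta+\zeta')/2)}{\cosh((\zeta-\zeta')/2)}.$$

The analytic function $\Psi$ vanishes on both axes and has quadratic part $\zeta\zeta'$. So it equals $\zeta\zeta'$ times an analytic function with value $1$ at the origin. Hence $A+B-A'-B'$ represents $E^{\beta+\beta'}$. By induction, every monomial $E^\beta$ can be represented.

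Choose a maximal linearly independent family of integer vectors $\nu$ with $\nu^Ts=0$, and let $M$ be the matrix with these rows. Since $s>0$, the positive and negative parts $\nu^\pm$ of each row are nonzero. For each row, construct forms $P^\pm=\alpha E^{\nu^\pm}\psi^\pm(E)$ and add the *closing equation* $P^+=P^-$. Take

$$f=-\bar w^T\tau+\|\tau-s\|^2.$$

Let $\bar x$ be the point with $a=s$ and all other variables zero. It is feasible and has the required slacks.

Use $\tau$ as a coordinate in place of $a$. Apart from the closing equations, the constraints of (2.4) determine all other variables as smooth functions of $\tau$. Their Jacobian with respect to those variables is block triangular and nonsingular.

Let $T$ be a closed ball centered at $s$ inside $(0,\infty)^q$. For $\tau\in T$ and small $\alpha$, a closing equation is equivalent to

$$\nu^T\tau-\alpha\ln\big(\psi^+(E)/\psi^-(E)\big)=0.\tag{4.1}$$

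At a solution, the $\tau$-gradient of $P^+-P^-$ is a nonzero multiple of the gradient of the left side of (4.1). The equations (4.1) have the form $M\tau=e_\alpha(\tau)$, where $e_\alpha\to0$ in $C^1(T)$ as $\alpha\to0$. Since $M$ has full row rank, the constraint gradients of (2.4) are linearly independent at every feasible point with $\tau\in T$, provided $\alpha$ is small.

Let $M^\dagger$ be a right inverse of $M$. The contraction principle, applied to $\zeta\mapsto e_\alpha(s+M^\dagger\zeta)$, gives solutions of (4.1) that tend to $s$. Let $\tau^\alpha$ minimize $f$ over all solutions in $T$. Any accumulation point $\tau^*$ of these minimizers as $\alpha\to0$ satisfies $M\tau^*=0$ and $f(\tau^*)\le f(s)=0$. Since $\bar w$ lies in the row space of $M$, we have $f(\tau^*)=\|\tau^*-s\|^2$. Thus $\tau^\alpha\to s$, and the corresponding points $x^\alpha$ are local minimizers tending to $\bar x$. Together with the linear independence, this proves (1).

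Return to the original variables. The variable $a_i$ occurs only in $f$ and in $G_i=a_i$. Its KKT equation is $-\bar w_i+2(\tau_i^\alpha-s_i)+w_i=0$, so $w_i\to\bar w_i$. Since $G_i(\bar x)>0$, W-stationarity of $\bar x$ would require $\partial f/\partial a_i(\bar x)=-\bar w_i=0$ for all $i\le q$. This proves (2). □

**Remark 4.3.** Fix a vector $s$ of positive numbers. By Theorems 3.2 and 4.2, the statement "for every problem with affine constraints, every limit of KKT solutions with slack vector $s$ is C-stationary" is true if and only if the entries of $s$ are linearly independent over $\mathbb Q$. Affine constraints satisfy MPCC-ACQ, so the question in [14] about MPCC-ACQ has a negative answer in general.

## 5 Examples

The first example is a problem covered by Theorem 3.2 in which the multipliers grow exponentially. The other three show that its remaining assumptions cannot simply be dropped.

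**Example 5.1** (exponentially large multipliers). Take the complementary pairs $(x_1,x_2)$, $(x_3,x_4)$ and $(x_5,x_6)$, and consider

$$\min\ x_3-x_4+(x_1-x_2-1)^2\quad\text{s.t. } x_5-x_6=0,\quad x_3+x_4-x_5-x_6-x_2=0.$$

Put $\tau=x_1-x_2$ and $\delta=x_3-x_4$. After the other variables are eliminated, the constraints of (2.4) reduce to $\sinh^2(\delta/(2\alpha))=e^{-\tau/\alpha}$. On the branch $\delta>0$ there is a KKT solution, determined by

$$2(\tau-1)=(1+e^{\tau/\alpha})^{-1/2}.$$

Its unique multiplier has $\gamma_1=\mu_2=-(1+e^{\tau/\alpha})^{1/2}$, which grows in absolute value like $e^{1/(2\alpha)}$.

The limit $(1,0,0,0,0,0)$ violates MPCC-MFCQ. It has a single slack, so it is nonresonant, and Theorem 3.2 shows that it is C-stationary.

**Example 5.2** (analytic cannot be replaced by $C^\infty$). Let $\varphi(\zeta)=\zeta\log_2(1+2^{-1/\zeta})$ for $\zeta>0$, and $\varphi(\zeta)=0$ otherwise. This function is $C^\infty$. With the pairs $(x_1,x_2)$ and $(x_3,x_4)$, consider

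$$\min\ x_1\quad\text{s.t. } x_3=x_4,\quad x_2=\varphi(x_3).$$

The constraints of (2.4) force $x_3=x_4=\alpha\ln2$, then $x_2=\alpha\ln(1+e^{-1/\alpha})$, and finally $x_1-x_2=1$. The four constraint gradients are linearly independent, so this point is a KKT solution.

The limit $(1,0,0,0)$ is nonresonant. It is AC-regular because $K(x)=\{0\}\times\mathbb R^3$ for all $x$. However, it is not W-stationary.

**Example 5.3** (AC-regularity cannot be replaced by MPCC-ACQ). With the pair $(x_3,x_4)$, consider

$$\min\ -x_2+x_3+x_4\quad\text{s.t. } x_2(x_1^2-x_2)\le0.$$

The points $(\alpha,0,\alpha\ln2,\alpha\ln2)$ are KKT solutions of (2.4), with $\lambda=\alpha^{-2}$ and $\gamma=-2$. Their limit is the origin, which has no slacks and is therefore nonresonant.

At the origin, both the tangent cone and the MPCC linearized cone equal $\mathbb R^2\times\{(a,b)\ge0\mid ab=0\}$. So MPCC-ACQ holds. The origin is not W-stationary, because $\nabla g(0)=0$.

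**Example 5.4** (the tolerance in (2.8) has the right order). With the pair $(x_1,x_2)$, minimize $x_1$ subject to $x_2=0$. At $x=(1,0)$, take $\gamma=-(1+e^{1/\alpha})$ and $\mu=e^{1/\alpha}$. Then

$$\nabla f+z=0,\qquad h(x)=0,\qquad\Phi(x,\alpha)\to0,\qquad|\gamma\Phi(x,\alpha)|\le2\alpha.$$

The constraints are affine, and $(1,0)$ is nonresonant but not W-stationary. Thus the bound $\varepsilon_k\alpha_k$ in (2.8) cannot be relaxed to $2\alpha_k$.

## 6 Conclusions

For analytic constraints, integer relations among the slacks are the only obstruction to AC-stationarity of limits of the sigmoid smoothing method. In their absence, MPCC-MFCQ in the convergence theorem of [14] can be weakened to AC-regularity. In their presence, the limit is AC-stationary for an explicit augmented problem, and the resonance space that defines this problem cannot be reduced in general. For exact KKT solutions, almost every choice of exponents in the smoothing parameters removes the obstruction.

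Our proof gives no explicit value for the integer $N$ in Theorem 3.4. For polynomial constraints, it would be useful to bound $N$ in terms of the degrees and the dimensions.

## References

[1] R. Andreani, G. Haeser, L.D. Secchin and P.J.S. Silva, New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences, *SIAM J. Optim.* 29 (2019) 3201–3230.

[2] R. Andreani, J.M. Martínez and B.F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM J. Optim.* 20 (2010) 3533–3554.

[3] M. Aschenbrenner, L. van den Dries and J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*, Princeton University Press, Princeton, 2017.

[4] G.M. Bergman, The logarithmic limit-set of an algebraic variety, *Trans. Amer. Math. Soc.* 157 (1971) 459–469.

[5] J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.* 28 (2018) 1867–1891.

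[6] C.H. Chen and O.L. Mangasarian, Smoothing methods for convex inequalities and linear complementarity problems, *Math. Program.* 71 (1995) 51–69.

[7] Y. Chen and Z. Wan, A locally smoothing method for mathematical programs with complementarity constraints, *ANZIAM J.* 56 (2015) 299–315.

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[9] L. van den Dries, A. Macintyre and D. Marker, Logarithmic-exponential power series, *J. London Math. Soc.* 56 (1997) 417–434.

[10] L. van den Dries, A. Macintyre and D. Marker, Logarithmic-exponential series, *Ann. Pure Appl. Logic* 111 (2001) 61–113.

[11] L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.* 85 (1994) 19–56.

[12] F. Facchinei, H. Jiang and L. Qi, A smoothing method for mathematical programs with equilibrium constraints, *Math. Program.* 85 (1999) 107–134.

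[13] M. Fukushima and J.S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, in: Lecture Notes in Econom. and Math. Systems, vol. 477, 1999, pp. 99–110.

[14] S. He, T. Shen and J. Zhang, A smoothing method for mathematical programs with complementarity constraints, *Pacific J. Optim.* 16 (2020) 525–545.

[15] T. Hoheisel, C. Kanzow and A. Schwartz, Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints, *Math. Program.* 137 (2013) 257–288.

[16] C. Kanzow and A. Schwartz, The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited, *Math. Oper. Res.* 40 (2015) 253–275.

[17] Y.Y. Li, T. Tan and X.S. Li, A log-exponential smoothing method for mathematical programs with complementarity constraints, *Appl. Math. Comput.* 218 (2012) 5900–5909.

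[18] Z.Q. Luo, J.S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, 1996.

[19] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835.

[20] A. Ramos, Mathematical programs with equilibrium constraints: a sequential optimality condition, new constraint qualifications and algorithmic consequences, *Optim. Methods Softw.* 36 (2021) 45–81.

[21] J. Wang, A. Themelis and P. Patrinos, A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints, arXiv:2610.18048.

[22] K. Wang and L.T. Biegler, Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints, arXiv:2603.23389.

[23] H.X. Yin and J.Z. Zhang, Global convergence of a smooth approximation method for mathematical programs with complementarity constraints, *Math. Methods Oper. Res.* 64 (2006) 255–269.
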